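\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}[1]{\bm{K}_{\mathrm{#1}}}
\newcommand{\W}{\bm{W}_{\mathrm{fu}}}
\DeclareMathOperator{\tr}{tr}

\title{Replacing Inputs by Representative Features:\\
A Second-Moment Proof for Gaussian Process Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian process regression can be applied to grouped data by moving every input to a representative point of its group.
Shikuri showed that this changes the log marginal likelihood and the posterior mean by $O(\eta)$, where $\eta$ is built from Gram matrices and a chi-square tail probability.
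We give a short, self-contained proof of this theorem.
A trace computation bounds the root mean square distance between the original and the moved latent vectors by $\sqrt{n}\,\eta$, where $n$ is the number of data points.
One identity and the Cauchy--Schwarz inequality then bound both errors.
No truncation, tail estimate, or property of the gamma function is needed.
The argument has explicit constants for small $\eta$, and a small-ball estimate extends it to coarse summaries.
\end{abstract}

\section{Introduction}
Gaussian process regression places a Gaussian prior on an unknown function and updates it through a likelihood, which need not be Gaussian \citep{RW}.
In spatial applications the individual locations are often withheld, and the analyst sees one representative location for each group of observations.
\citet{Shikuri} developed learning and inference in this setting.
The main theorem of that paper, stated in its section on input approximation, bounds the errors in the log marginal likelihood and the posterior mean caused by using the representative locations.

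The original proof has several stages.
It truncates the latent vector to a ball and divides the remaining event in two.
Two diagonalizations bound the parts by chi-square tails, which are compared through a monotonicity lemma proved with the digamma function.
Upper and lower estimates are then derived for the marginal likelihood, derived again for the predictive density, and integrated to reach the posterior mean.

In this study, we replace these stages by a single second moment.
The exact and approximate models evaluate the same likelihood at two random vectors $\bm{f}$ and $\bm{g}$, both read from one sample of the prior process.
Lemma~\ref{moment} shows that $\E|\bm{f}-\bm{g}|^2\le n\eta^2$, and Lemma~\ref{compare} bounds both errors in terms of this moment.
Each takes a few lines, and together they prove the theorem.
A third lemma is used only to make the bounds uniform when $\eta$ is not small.

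\section{Related Work}
The theorem and the quantity $\eta$ are due to \citet{Shikuri}, whose proof is the only earlier one known to us.
We keep from it the decomposition of $\bm{f}$ into a conditional mean and a residual.
The dependence of a posterior on its ingredients has been studied extensively for Bayesian inverse problems \citep{Stuart}.
\citet{Sprungk} proved Wasserstein stability with respect to the prior for Lipschitz likelihoods on bounded spaces, keeping the perturbed marginal likelihood away from zero as we do for small $\eta$.
\citet{GHHH} treated unbounded spaces and positive likelihoods by adapting the transport cost to the likelihood.
Lemma~\ref{compare} is an elementary variant of these estimates, and we claim no novelty for its principle.
We prove it directly, using the centering familiar from the analysis of ratio estimators, so that no metric on probability measures is required.
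The point we add is that $\eta$, although designed around tail probabilities, dominates the second moment that such an estimate needs.

\section{Preliminaries}

\subsection{Notations}
We mostly keep the symbols of \citet{Shikuri}; Appendix~\ref{symbols} collects those used in the proofs.
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for any fixed norm on $\R^{n_*}$.
For an $n_*\times n$ matrix, put $\|\bm{B}\|\equiv\sup_{|\bm{v}|=1}\|\bm{B}\bm{v}\|$.
An expectation without a subscript is taken under the prior process.
The probability that a chi-square variable with $m$ degrees of freedom exceeds $t$ is written $F(m,t)$.

\subsection{Gaussian Process Regression}
Let $f$ be a centered Gaussian process on $\mathcal{X}\subset\R^d$ with covariance function $k$.
Fix complete data $(\bm{x}_i,y_i)_{i=1}^n$ and new inputs $(\bm{x}^*_i)_{i=1}^{n_*}$, and put $\bm{f}\equiv(f(\bm{x}_i))_{i=1}^n$ and $\bm{f}_*\equiv(f(\bm{x}^*_i))_{i=1}^{n_*}$.
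Gram matrices are indexed by the vectors involved, so that $\K{ff}=\E[\bm{f}\bm{f}^\top]$ and $\K{*f}=\E[\bm{f}_*\bm{f}^\top]$.
We assume that $\K{ff}$ is invertible and that the likelihood $\bm{v}\mapsto p(\bm{y}\mid\bm{v})$ is bounded, Lipschitz, and not identically zero.
This covers the setting of \citet{Shikuri}, where the likelihood is bounded and has a bounded gradient.

The log marginal likelihood and the normalized likelihood are
\[
  \mathcal{L}\equiv\log\E[p(\bm{y}\mid\bm{f})],
  \qquad
  w(\bm{v})\equiv\exp(-\mathcal{L})\,p(\bm{y}\mid\bm{v}).
\]
Thus $\mathcal{L}$ is finite and $\E[w(\bm{f})]=1$.
Let $a_1$ be the supremum of $w$ and $a_2$ its Lipschitz constant.
The posterior of $\bm{f}_*$ is the mixture $p(\bm{f}_*\mid\bm{y})\equiv\int p(\bm{f}_*\mid\bm{f})\,w(\bm{f})\,p(\bm{f})\,d\bm{f}$.
The Gaussian conditional distribution $p(\bm{f}_*\mid\bm{f})$ has mean $\bm{B}\bm{f}$, where $\bm{B}\equiv\K{*f}\K{ff}^{-1}$.
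Hence
\begin{equation}\label{mean1}
  \E_{p(\bm{f}_*\mid\bm{y})}[\bm{f}_*]=\bm{B}\bm{\mu},
  \qquad
  \bm{\mu}\equiv\E[\bm{f}\,w(\bm{f})].
\end{equation}

\section{Input Approximation}
A \emph{summary} consists of representative features $\bm{z}_1,\dots,\bm{z}_m\in\mathcal{X}$ and assignments $\omega_1,\dots,\omega_n\in\{1,\dots,m\}$ that leave no group empty.
Put $\bm{u}\equiv(f(\bm{z}_j))_{j=1}^m$, and assume as in \citet{Shikuri} that $\K{uu}$ is invertible.
A \emph{constant} may depend on $k$, the likelihood, the complete data, the new inputs, and the norm, but never on the summary.

Let $\W$ be the $n\times m$ matrix whose $i$-th row is the $\omega_i$-th standard basis vector.
The input approximation substitutes
\[
  \bm{g}\equiv\W\bm{u}=(f(\bm{z}_{\omega_i}))_{i=1}^n
\]
for $\bm{f}$.
Its log marginal likelihood $\mathcal{E}$ and the ratio $r$ of the two marginal likelihoods are
\[
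  \mathcal{E}\equiv\log\E[p(\bm{y}\mid\bm{g})],
  \qquad
  r\equiv\exp(\mathcal{E}-\mathcal{L})=\E[w(\bm{g})].
\]
When $r>0$, its posterior is
$p(\bm{f}_*\mid\bm{y},\bm{\omega})\equiv r^{-1}\int p(\bm{f}_*\mid\bm{f})|_{\bm{f}=\W\bm{u}}\,w(\W\bm{u})\,p(\bm{u})\,d\bm{u}$,
so that
\begin{equation}\label{mean2}
  \E_{p(\bm{f}_*\mid\bm{y},\bm{\omega})}[\bm{f}_*]=\bm{B}\bm{\nu},
  \qquad
  \bm{\nu}\equiv r^{-1}\E[\bm{g}\,w(\bm{g})].
\end{equation}
The errors to be bounded are $|\mathcal{L}-\mathcal{E}|=|\log r|$ and
\[
  \Delta\equiv\bigl\|\E_{p(\bm{f}_*\mid\bm{y})}[\bm{f}_*]-\E_{p(\bm{f}_*\mid\bm{y},\bm{\omega})}[\bm{f}_*]\bigr\|.
\]

We next recall the definition of $\eta$.
Put
\[
  \bm{A}\equiv\W-\K{fu}\K{uu}^{-1},
  \qquad
  \bm{S}\equiv\K{ff}-\K{fu}\K{uu}^{-1}\K{uf},
  \qquad
  \kappa\equiv\inf_{\bm{v}\in\R^m;\,|\bm{A}\bm{v}|=1}\frac{n}{m}|\bm{v}|^2,
\]
with $\kappa^{-1}=0$ if $\bm{A}=\bm{0}$.
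Let $\lambda_1$ and $\lambda_2$ be the largest eigenvalues of $\K{uu}$ and $\bm{S}$, and let $\xi_0$ be the larger root of $2\sqrt{\pi\xi}\exp(-\xi)=1$.
Then
\[
  \eta\equiv\inf_{\xi\ge\xi_0}\Bigl(\sqrt{\xi\lambda_1\kappa^{-1}}+\sqrt{\xi\lambda_2}+F(m,\xi m)\Bigr).
\]
Our proof works with the simpler quantity
\[
  \rho\equiv\bigl(\E|\bm{f}-\bm{g}|^2\bigr)^{1/2}.
\]
The first lemma compares the two. All it uses about $F$ is that $F\ge0$.

\begin{lemma}\label{moment}
Every summary satisfies $\rho\le\sqrt{n}\,\eta$.
\end{lemma}
\begin{proof}
See Appendix~\ref{proof_moment}.
\end{proof}

The second lemma passes from $\rho$ to the two errors.

\begin{lemma}\label{compare}
Every summary satisfies $|r-1|\le a_2\rho$. If $r>0$, then
\begin{equation}\label{explicit}
  |\mathcal{L}-\mathcal{E}|\le\frac{a_2\rho}{\min\{1,r\}},
  \qquad
  \Delta\le\frac{b\rho}{r},
\end{equation}
where $b\equiv\|\bm{B}\|\bigl(a_1+a_2\sqrt{\tr\K{ff}+|\bm{\mu}|^2}\bigr)$ is a constant.
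\end{lemma}
\begin{proof}
See Appendix~\ref{proof_compare}.
\end{proof}

For small $\eta$, these lemmas give $r\ge1/2$, and nothing more is needed.
For coarse summaries, the following lemma keeps $r$ away from zero.
Its hypothesis holds for every positive likelihood, including the Gaussian, Poisson, and Bernoulli likelihoods listed by \citet{Shikuri}.

\begin{lemma}\label{lower}
If $p(\bm{y}\mid\bm{0})>0$, there is a constant $c\in(0,1]$ such that every summary satisfies $r\ge c(1+\rho)^{-n}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{proof_lower}.
\end{proof}

We can now state the theorem of \citet{Shikuri}, with the range of the Landau symbol made explicit.

\begin{theorem}\label{main}
For fixed hyperparameters and complete data,
\begin{equation}\label{goal}
  \mathcal{L}-\mathcal{E}=O(\eta),
  \qquad
  \bigl\|\E_{p(\bm{f}_*\mid\bm{y})}[\bm{f}_*]-\E_{p(\bm{f}_*\mid\bm{y},\bm{\omega})}[\bm{f}_*]\bigr\|=O(\eta).
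\end{equation}
More precisely:
\begin{enumerate}
  \item[(i)] If $2a_2\sqrt{n}\,\eta\le1$, then $|\mathcal{L}-\mathcal{E}|\le2a_2\sqrt{n}\,\eta$ and $\Delta\le2b\sqrt{n}\,\eta$.
  \item[(ii)] If $p(\bm{y}\mid\bm{0})>0$, the first bound in \eqref{goal} is uniform over all summaries.
  The second is uniform on every bounded range of $\eta$, and over all summaries when $k$ is bounded.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{proof_main}.
\end{proof}

Part (i) proves \eqref{goal} in the usual sense $\eta\to0$, with no assumption beyond the original ones.
Part (ii) is included because $\eta$ cannot be arbitrarily small when $m<n$ and the data are fixed.
Indeed, $\omega_i=\omega_j$ implies $\E[(f(\bm{x}_i)-f(\bm{x}_j))^2]\le2\rho^2\le2n\eta^2$.
Appendix~\ref{examples} shows that part (ii) becomes false if either of its two hypotheses is deleted.

The original appendix states inequalities for all summaries, and two details matter when comparing them with ours.
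Its Lipschitz estimate is applied on a ball of radius $\sqrt{n}\,\delta_1$, so the factor $\sqrt{n}$ belongs in its constants too.
It also passes from $|r-1|\le t$ to $|\log r|\le\log(1+t)$, which can fail when $r<1$.
Neither point affects the conclusion as $\eta\to0$.
For larger $\eta$, Lemma~\ref{lower} supplies the required lower bound on $r$.

Our proof gives Theorem~\ref{main} with $\rho$ in place of $\sqrt{n}\,\eta$.
This stronger form involves no matrix inverse or optimization in its error measure, because $\rho^2$ is a sum of squared distances in the canonical metric of the process:
\[
  \rho^2=\sum_{i=1}^n\bigl(k(\bm{x}_i,\bm{x}_i)-2k(\bm{x}_i,\bm{z}_{\omega_i})+k(\bm{z}_{\omega_i},\bm{z}_{\omega_i})\bigr).
\]
Suppose that every input lies within $\alpha$ of its representative.
Since $1-e^{-t}\le t$, we get $\rho^2\le2n\alpha/\theta$ for the kernel $\exp(-|\bm{x}-\bm{x}'|/\theta)$ and $\rho^2\le n\alpha^2/\theta^2$ for the kernel $\exp(-|\bm{x}-\bm{x}'|^2/(2\theta^2))$.
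The ratio of granularity to length scale, whose effect on $\eta$ was examined numerically by \citet{Shikuri}, thus appears explicitly.

\section{Conclusion}
The input approximation theorem follows from a trace bound and the Cauchy--Schwarz inequality once both models are written in terms of the same prior process.
The proof needs only a bounded Lipschitz likelihood, and it shows that the chi-square term in $\eta$ can be discarded.

\textbf{Limitations.}
As in the original theorem, the constants depend on the data and the hyperparameters, and they may grow quickly with $n$.
We do not treat the separate results of \citet{Shikuri} on the sample quasi-likelihood, which concern a further approximation of the outputs.

\textbf{Future Works.}
It would be useful to identify likelihoods for which the constants grow slowly with $n$.
The formula for $\rho$ also suggests choosing the summary by clustering in the canonical metric.

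\appendix

\section{Notations}\label{symbols}
\begin{center}
\begin{tabular}{c|l}
  \toprule
  Notation & Description \\
  \midrule
  $\bm{f}$, $\bm{g}$ & the process at the inputs and at their representatives \\
  $\rho$ & $(\E|\bm{f}-\bm{g}|^2)^{1/2}$ \\
  $w$ & the likelihood, scaled so that $\E[w(\bm{f})]=1$ \\
  $a_1$, $a_2$ & the supremum and the Lipschitz constant of $w$ \\
  $r$ & $\E[w(\bm{g})]=\exp(\mathcal{E}-\mathcal{L})$ \\
  $\bm{\mu}$, $\bm{\nu}$ & $\E[\bm{f}\,w(\bm{f})]$ and $r^{-1}\E[\bm{g}\,w(\bm{g})]$ \\
  $\Delta$ & $\|\bm{B}(\bm{\nu}-\bm{\mu})\|$, the error in the posterior mean \\
  \bottomrule
\end{tabular}
\end{center}

\section{Input Approximation}

\subsection{Proof of Lemma~\ref{moment}}\label{proof_moment}
The residual $\bm{e}\equiv\bm{f}-\K{fu}\K{uu}^{-1}\bm{u}$ satisfies $\E[\bm{e}\bm{u}^\top]=\bm{0}$ and $\E[\bm{e}\bm{e}^\top]=\bm{S}$, and $\bm{f}-\bm{g}=\bm{e}-\bm{A}\bm{u}$.
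By homogeneity, the definition of $\kappa$ gives $|\bm{A}\bm{u}|^2\le\frac{n}{m}\kappa^{-1}|\bm{u}|^2$.
Since $\E|\bm{u}|^2=\tr\K{uu}\le m\lambda_1$,
\[
  \rho^2=\E|\bm{A}\bm{u}|^2+\tr\bm{S}\le n(\lambda_1\kappa^{-1}+\lambda_2).
\]
We have $\xi_0>1$, because $2\sqrt{\pi\xi}\exp(-\xi)$ exceeds $1$ at $\xi=1$ and tends to $0$ as $\xi\to\infty$.
As $F\ge0$, it follows that $\eta\ge\sqrt{\lambda_1\kappa^{-1}}+\sqrt{\lambda_2}\ge\rho/\sqrt{n}$.
\qed

\subsection{Proof of Lemma~\ref{compare}}\label{proof_compare}
The Lipschitz condition gives
\[
  |r-1|=\bigl|\E[w(\bm{g})-w(\bm{f})]\bigr|\le a_2\E|\bm{g}-\bm{f}|\le a_2\rho.
\]
For $r>0$, the first bound in \eqref{explicit} follows from $|\log r|\le|r-1|/\min\{1,r\}$.
Since $\E[(\bm{f}-\bm{\mu})w(\bm{f})]=\bm{0}$,
\[
  r(\bm{\nu}-\bm{\mu})
  =\E[(\bm{g}-\bm{\mu})\,w(\bm{g})]
  =\E[(\bm{g}-\bm{f})\,w(\bm{g})]+\E\bigl[(\bm{f}-\bm{\mu})\bigl(w(\bm{g})-w(\bm{f})\bigr)\bigr].
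\]
By the Cauchy--Schwarz inequality, the last two terms have lengths at most $a_1\rho$ and $a_2\rho\,(\E|\bm{f}-\bm{\mu}|^2)^{1/2}$, and $\E|\bm{f}-\bm{\mu}|^2=\tr\K{ff}+|\bm{\mu}|^2$.
Hence \eqref{mean1} and \eqref{mean2} give $\Delta\le\|\bm{B}\|\,|\bm{\nu}-\bm{\mu}|\le b\rho/r$.
\qed

\subsection{Proof of Lemma~\ref{lower}}\label{proof_lower}
Fix $t>0$ such that $w(\bm{v})\ge w(\bm{0})/2$ for $|\bm{v}|\le t$, and put $s\equiv\sqrt{\tr\K{ff}}$.
The covariance matrix $\bm{\Sigma}$ of $\bm{g}$ satisfies $\sqrt{\tr\bm{\Sigma}}=(\E|\bm{g}|^2)^{1/2}\le s+\rho$.
If $\bm{h}$ is standard normal in $\R^n$, then $\bm{\Sigma}^{1/2}\bm{h}$ has the law of $\bm{g}$ and has length at most $(s+\rho)|\bm{h}|$.
Therefore
\[
  r\ge\frac{w(\bm{0})}{2}\,\Pr\Bigl(|\bm{h}|\le\frac{t}{s+\rho}\Bigr).
\]
This ball has volume proportional to $(s+\rho)^{-n}\ge(1+s)^{-n}(1+\rho)^{-n}$.
It lies in the fixed ball of radius $t/s$, on which the density of $\bm{h}$ has a positive minimum.
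The claim follows.
\qed

\subsection{Proof of Theorem~\ref{main}}\label{proof_main}
By Lemma~\ref{moment}, it suffices to prove the statements with $\rho$ in place of $\sqrt{n}\,\eta$.

(i) If $2a_2\rho\le1$, Lemma~\ref{compare} gives $r\ge1/2$, and hence $|\mathcal{L}-\mathcal{E}|\le2a_2\rho$ and $\Delta\le2b\rho$.

(ii) For the first bound, only the case $2a_2\rho>1$ remains. There Lemmas~\ref{compare} and~\ref{lower} give
\[
  \log r\le r-1\le a_2\rho,
  \qquad
  -\log r\le\log(1/c)+n\rho\le\bigl(2a_2\log(1/c)+n\bigr)\rho.
\]
For the second bound, the same lemmas give $\Delta\le bc^{-1}(1+\rho)^n\rho$.
This is $O(\rho)$ on every bounded range of $\rho$.
If $k$ is bounded, then all summaries satisfy $\rho\le2\sqrt{n\sup_{\bm{x}}k(\bm{x},\bm{x})}$.
\qed

\subsection{Hypotheses in Theorem~\ref{main}(ii)}\label{examples}
The two examples below are not used in the proof. They show that unrestricted uniform bounds are false.

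\textbf{A vanishing likelihood.}
Take the kernel $\exp(-|x-x'|)$ with $n=2$, $m=1$, and distinct points $x_1,x_2,z_1$.
Let $\bm{y}=(-2,2)$ and $p(\bm{y}\mid\bm{v})=q(y_1-v_1)q(y_2-v_2)$, where $q$ is a smooth density supported in $[-1,1]$.
Then $\mathcal{L}$ and $\eta$ are finite.
The two coordinates of $\bm{g}$ coincide, so $p(\bm{y}\mid\bm{g})=0$ and $\mathcal{E}=-\infty$.

\textbf{An unbounded kernel.}
Take $k(x,x')=\min\{x,x'\}$ on $[1/2,\infty)$, with $n=m=n_*=1$, $x_1=1$, $x_1^*=1/2$, and $z_1=\sigma^2$ for $\sigma>1$.
Then $\lambda_1=\sigma^2$, $\kappa^{-1}\le1$, and $\lambda_2\le1$, so $\eta\le\sqrt{\xi_0}(\sigma+1)+1$.
Moreover $\Delta=|\nu-\mu|/2$, and $g=\sigma h$ with $h$ standard normal.
Let $\phi:\R\to[0,1]$ be smooth, nonzero, and supported in $[1,2]$.
Starting from $\sigma_0=1$, use dominated convergence to choose $\sigma_j>2\sigma_{j-1}$ so large that
\[
  H_j\equiv\E\Bigl[\exp(-\sigma_j^2h^2)+\sum_{1\le i<j}\phi\Bigl(\frac{\sigma_jh}{i\sigma_i}\Bigr)\Bigr]\le\E[\phi(h/j)].
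\]
Let the observed binary output have likelihood
\[
  p(y\mid v)=\frac13\Bigl(\exp(-v^2)+\sum_{i\ge1}\phi\Bigl(\frac{v}{i\sigma_i}\Bigr)\Bigr).
\]
The bumps have disjoint supports, so this function is smooth, takes values in $(0,1)$, and has a bounded derivative.
For $\sigma=\sigma_j$, put $T_j\equiv\sum_{i\ge j}\E[\phi(g/(i\sigma_i))]$. The term $i=j$ shows that $T_j\ge H_j$.
Since $\E[g\exp(-g^2)]=0$ and the $i$-th bump is supported in $[i\sigma_i,\infty)$,
\[
  \nu\ge\frac{j\sigma_jT_j}{H_j+T_j}\ge\frac{j\sigma_j}{2}.
\]
As $\mu$ is fixed, $\Delta/\eta\to\infty$ along this sequence.

\end{document}
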